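# The Cost of Learning Ex-Post Bias: Exact Minimax Risk with Heterogeneous Effects on a Covariate Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the ex-post bias of a randomized experiment can a feasible estimator remove? Fu and Green (2026) show that the ideal correction depends only on a weighted midpoint $M$ of the potential outcomes. We determine the minimax cost, over all estimators, of having to learn that correction. The setting is complete randomization of $N$ units on a regular $d$-dimensional grid. The systematic part of $M$ has periodic Sobolev smoothness $\alpha$, the treatment effects have smoothness $\gamma$, and residual noise is Gaussian or absent. For every $\gamma\ne\alpha$ we find the exact asymptotic constant.

Without noise and with $\gamma<\alpha$, the minimax mean-squared error has order $N^{-1-2\alpha(d+2\gamma)/\{d(d+2\alpha)\}}$. Prognosticity for $M$ therefore does not determine even the attainable rate. For $0<\gamma<\alpha$, standard linear versions of joint learning (under equal allocation) and of arm-specific learning miss this rate by a power of $N$. With noise and unequal allocation, we give a necessary and sufficient condition for the variance penalty of complementary weighting to be unavoidable.

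## 1. Introduction

Imagine a completed experiment whose covariates are known to be highly informative. An oracle could use them to compute the ex-post bias of the difference in means and subtract it. How close to the oracle can the researcher come? And which features of the population decide the answer?

Fu and Green (2026) describe the oracle. With treated fraction $p$ and $q=1-p$, the error of the difference in means equals the realized imbalance of $M_i=qY_i(1)+pY_i(0)$. They study two ways to learn a score for $M$. Joint learning fits one regression with the complementary weights $q/p$ and $p/q$. Arm-specific learning fits each arm separately. They argue that prognosticity for $M$ is the sole criterion for adjustment. They also report a simulation in which unweighted pooling does slightly better than weighting, and they leave that comparison for future research.

Their large-sample theory shows that the cost of learning a stable score vanishes to first order. It does not say how small the cost can be made. We compute the smallest possible cost for gridded covariates and Sobolev classes, with three findings.

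First, treatment effects act as noise when $M$ is learned. If effects are rougher than the score, the relevant noise level is the error in interpolating one unit's effect from the other units' effects. Theorem 1 turns this into an exact constant and, when there is no residual noise, a new rate.

Second, without residual noise, familiar linear implementations of both approaches can be improved polynomially (Proposition 1).

Third, with residual noise, complementary weights multiply the noise variance by $(p^3+q^3)/(pq)$. When $p\neq q$, a minimax estimator must pay this factor in full exactly when effects are rougher than the score, or equally smooth and above an explicit size (Theorems 1–3).

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives the minimax results, and Section 5 compares estimators. All proofs are in the Supplementary Information.

## 2. Perspectives on the Cost of Adjustment

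**Approaching the Oracle.** Weighted losses aimed at the variance of the adjusted estimator appear in Rubin and van der Laan (2008) and Lin (2013). Su et al. (2023) give design-based upper bounds for general learners. In a superpopulation, Mou, Wainwright and Bartlett (2022) bound the excess risk above by a weighted regression error, and they prove local minimax lower bounds. They note that their constants are not sharp and ask for second-order lower bounds with an exact leading term.

**Exact Higher-Order Risk.** The closest precedent is Golubev and Härdle (2000). In the partially linear model, where the effect is constant, they find a second-order term governed by the constant of Pinsker (1980); see also Dalalyan, Golubev and Tsybakov (2006). We use Pinsker's filter and prior, and the noisy case of Theorem 2 has the same form as their result. Sudijono, Dobriban and Tchetgen Tchetgen (2026) find the second-order minimax risk for bounded outcomes without covariates. Kelley and Wager (2026) compare two fixed-dimensional regression estimators to second order.

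**Smoothness.** Work on conditional effects assigns separate smoothness to the outcome level and the effect, usually with the effect smoother (Gao and Han, 2020; Kennedy et al., 2024). The rate $N^{-1-2\alpha/d}$ is classical in randomized quadrature (Bakhvalov, 1959). It also appears in the lower bounds of Cytrynbaum (2026) for balancing designs with unadjusted estimators.

**Summary.** To our knowledge, no earlier result gives the exact minimax cost of covariate adjustment with nonparametric heterogeneous effects. The main new regime is the one in which effects are no smoother than the score.

## 3. A Minimax Framework for Ex-Post Bias

Let $N=n^d$, and let $X_1,\dots,X_N$ enumerate $\{0,1/n,\dots,(n-1)/n\}^d$. The assignment $Z$ is completely randomized with $Np$ treated units. Following the simulation design of Fu and Green, write
$$
M_i=g_i+\rho e_i,\qquad Y_i(1)=M_i+pt_i,\qquad Y_i(0)=M_i-qt_i .
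$$
The score $g$ and the effects $t$ are fixed unknown vectors, viewed as functions on the grid. The $e_i$ are independent standard normals, independent of $Z$, and $\rho\ge0$. The estimand is $\tau=N^{-1}\sum_it_i$. Mean-squared error (MSE) averages over $Z$ and $e$, so the problem is purely design-based when $\rho=0$.

For $k\in(\mathbb Z/n\mathbb Z)^d$, let $|k|$ be the Euclidean length of its shortest representative, and let $\phi_k=N^{-1/2}(e^{2\pi\mathrm i k\cdot X_i})_{i\le N}$. The periodic Sobolev classes are
$$
\mathcal W_s(L)=\{f\in\mathbb R^N:\|f\|_s^2\le NL^2\},\qquad \|f\|_s^2=\sum_{k\ne0}|k|^{2s}|\phi_k^*f|^2 .
$$
The mean of $f$ is unrestricted, and $s=0$ bounds only its variance. We fix $d,p,\rho$, $\alpha>0$, $\gamma\ge0$ and $L,H>0$. Limits are taken as $n\to\infty$ with $Np$ an integer.

Write $\Delta_Z(f)$ for the treatment–control difference in means of $f$. The oracle estimator $\Delta_Z(Y)-\Delta_Z(g)$ has MSE $\rho^2/(Npq)$.

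**Definition 1 (Cost of learning).** With the infimum over all estimators based on $(X,Z,Y)$, set
$$
\mathcal E_N=Npq\,\inf_{\hat\tau}\ \sup_{g\in\mathcal W_\alpha(L),\ t\in\mathcal W_\gamma(H)}\operatorname{MSE}(\hat\tau)-\rho^2 .
$$

Three quantities describe $\mathcal E_N$. The first is Pinsker's risk for regression with noise variance $v$:
$$
\Pi_N(v)=\left\{\frac{(2\alpha+d)L^2}{d}\right\}^{\frac d{2\alpha+d}}\left\{\frac{\alpha\,\omega_d\,v}{(\alpha+d)N}\right\}^{\frac{2\alpha}{2\alpha+d}},
$$
where $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. The second is an interpolation error:
$$
\sigma_s(L)=\frac L{m_s},\qquad m_s=\frac1N\sum_{k\ne0}|k|^s\sim n^s\int_{[-1/2,1/2]^d}|x|^s\,dx .
$$
To interpret it, note that $A=\sum_{k\ne0}(|k|^s/m_s)\phi_k\phi_k^*$ has unit diagonal. Thus $(Af)_i$ is $f_i$ minus a linear prediction from the other units. On $\mathcal W_s(L)$, these residuals have root mean square at most $\sigma_s(L)$.

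The third is the mean square of the complementary weights, which have mean one:
$$
\chi=\frac{p^3+q^3}{pq}=1+\frac{(p-q)^2}{pq}.
$$

## 4. Prognosticity and Heterogeneity

### 4.1 Effects Rougher than the Score

**Theorem 1 (Rough effects).** *In the model of Section 3, if $0\le\gamma<\alpha$, then*
$$
\mathcal E_N\sim\Pi_N\big(\chi\rho^2+pq\,\sigma_\gamma^2(H)\big).
$$
*In particular, if $\rho=0$, the minimax MSE has order $N^{-1-\nu^*}$, where*
$$
\nu^*=\frac{2\alpha}{d}\cdot\frac{d+2\gamma}{d+2\alpha}.
$$

When $\rho=0$, the covariates determine $M$ and the oracle makes no error. Neither the oracle nor the difference in means has a risk that depends on $t$. Yet the best feasible rate depends on $\gamma$. As $\gamma$ rises from $0$ to $\alpha$, the exponent $\nu^*$ moves linearly from the regression exponent $2\alpha/(2\alpha+d)$ to the interpolation exponent $2\alpha/d$.

### 4.2 Effects Smoother than the Score

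**Theorem 2 (Smooth effects).** *In the model of Section 3, suppose $\gamma>\alpha$. Then $\mathcal E_N\sim\Pi_N(\rho^2)$ if $\rho>0$, and $\mathcal E_N\sim\sigma_\alpha^2(L)$ if $\rho=0$.*

The lower bounds in Theorem 2 use only constant effects. Heterogeneity that is smoother than the score therefore adds nothing to the leading cost, and the factor $\chi$ disappears.

### 4.3 The Threshold for Complementary Weighting

**Theorem 3 (Equal smoothness).** *In the model of Section 3, suppose $\gamma=\alpha$ and $\rho>0$. If*
$$
\frac HL\ge\frac{|p-q|}{p^3+q^3},
$$
*then $\mathcal E_N\sim\Pi_N(\chi\rho^2)$. Otherwise $\limsup\mathcal E_N/\Pi_N(\chi\rho^2)<1$.*

**Example 1 (One quarter treated).** Take $p=1/4$, as in the unequal-allocation simulations of Fu and Green, and let $\rho,\gamma>0$. Then $\chi=7/3$. The cost of learning is asymptotically $(7/3)^{2\alpha/(2\alpha+d)}$ times its constant-effect value if $\gamma<\alpha$, or if $\gamma=\alpha$ and $H/L\ge8/7$. In every other case the ratio is strictly smaller.

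## 5. Feasible Estimation

### 5.1 Attaining the Bounds

Products of vectors are coordinatewise. Put $\xi_i=(Z_i-p)/(pq)$. Then $\Delta_Z(f)=\langle\xi,f\rangle/N$ and $\xi Y=t+\xi M$. For a vector $\delta=\delta(Z)$, define $\hat\tau_\delta=\langle\mathbf 1+\delta,\xi Y\rangle/N$. Its error satisfies
$$
N(\hat\tau_\delta-\tau)=\langle\delta,t\rangle+\langle\xi+\xi\delta,\,g+\rho e\rangle. \tag{1}
$$
Call $\delta$ *centered* if it sums to zero within each arm, that is, if $\langle\delta,\mathbf 1\rangle=\langle\delta,\xi\rangle=0$. In that case $\|\xi+\xi\delta\|^2=N/(pq)+\|\xi\delta\|^2$. Hence $N^2\operatorname{MSE}(\hat\tau_\delta)-N\rho^2/(pq)$ equals
$$
R(\delta;g,t)=\mathbb E_Z\Big[\big(\langle\delta,t\rangle+\langle\xi+\xi\delta,g\rangle\big)^2+\rho^2\|\xi\delta\|^2\Big]. \tag{2}
$$

Estimators of this form attain all our upper bounds. In Theorem 1, the leading part of the estimator is $\Delta_Z(Y)-\Delta_Z(\hat g)$ with
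$$
\hat g=pq\,S\{\xi\,A(\xi Y)\},
$$
where $S$ is a smoother and $A$ forms interpolation residuals. Taking $A=I$ would smooth the complementary-weighted outcomes. Applying $A$ first removes the part of each effect that its neighbors predict. A lower-order correction completes the estimator. We obtain that correction from a minimax argument and do not give it in closed form.

### 5.2 Joint and Arm-Specific Learning

**Proposition 1 (Limits of two linear implementations).** *Let $\rho=0$ and $0<\gamma<\alpha$. For some $c>0$ and all large $N$, the following hold for the worst-case MSE, even when $\tau$ is restricted to be zero.*

*(a) Let $p=1/2$, and let $B$ be any nonrandom matrix with $B\mathbf 1=\mathbf 1$ and $\operatorname{tr}B\le N/4$. The joint estimator $\Delta_Z(Y-BY)$ has worst-case MSE at least $cN^{-1-\nu_{\rm joint}}$, where $\nu_{\rm joint}=2\alpha/(2\alpha+d)$.*

*(b) For any $p$, fit least squares in each arm on the Fourier features $|k|\le\kappa$, for any nonrandom $1\le\kappa\le n/\log^3N$. The resulting estimator of Lin (2013) has worst-case MSE at least $cN^{-1-\nu_{\rm arm}}$, where $\nu_{\rm arm}=\max\{2\gamma/d,\ 2\alpha/(d+2\alpha-2\gamma)\}$.*

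*Both exponents are strictly smaller than $\nu^*$.*

Part (a) covers cross-fitted series, ridge and kernel regression with fixed tuning, provided the fit reproduces constants. Cross-fitting gives $B$ a zero diagonal.

**Example 2 (One covariate).** Let $d=1$, $\alpha=2$, $\gamma=1$, $p=1/2$ and $\rho=0$. The two lower bounds have orders $N^{-9/5}$ and $N^{-3}$. The minimax MSE is asymptotic to
$$
4\,(5L^2)^{1/5}(16H^2/3)^{4/5}\,N^{-17/5}.
$$

## 6. Discussion

These results agree with the theorems of Fu and Green, but they limit the practical rule drawn from them. Prognosticity for $M$ identifies what should be subtracted. How accurately that quantity can be learned also depends on the treatment effects. When the covariates determine $M$, modeling the effects can improve the rate. With fixed residual noise, the gain is confined to the constant in the second-order term.

The results also show why the comparison of weighted and unweighted learning need not have a uniform answer. The variance penalty of weighting is unavoidable on one side of an explicit boundary and can be reduced on the other.

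## 7. Conclusion

For gridded covariates and periodic Sobolev classes with $\gamma\ne\alpha$, we have found the exact minimax cost of learning ex-post bias. The attaining estimators use the values of $\alpha,\gamma,L,H$ and $\rho$. We do not treat adaptation or irregular covariates. At $\gamma=\alpha$, the exact constant remains open when $\rho=0$ and when $H/L$ is below the threshold of Theorem 3.

---

# Supplementary Information

## A. Preliminaries

Constants $c,C>0$ do not depend on $N$, which is taken large. The symbol $O(N^{-\infty})$ denotes a term that decays faster than every power of $N$. Put $\mathcal R_N=N\mathcal E_N/(pq)$, the minimax risk on the scale of (2). The means of $g$ and $t$ drop out of (2), so we take $g,t\perp\mathbf 1$ when evaluating it.

**Filters.** A *filter* is a matrix $S=\sum_kS(k)\phi_k\phi_k^*$ with real symbol $S(k)=S(-k)$. Equivalently, it is real, symmetric and translation invariant. Its diagonal entries equal $\bar s=\operatorname{tr}S/N$, and each row has squared norm $\operatorname{tr}S^2/N$. The entrywise square $S\circ S$ is the filter with symbol $N^{-1}\sum_lS(l)S(k-l)$. Let $P_r$ be the projection with symbol $1\{|k|\le r\}$.

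**Assignments.** With $\psi=(q-p)/(pq)$, the two values of $\xi_i$ satisfy
$$
\xi_i^2=\frac1{pq}+\psi\xi_i,\qquad pq\,\xi_i^3=\chi\xi_i+\psi,\qquad \frac1{\xi_i}=pq\,\xi_i+p-q. \tag{3}
$$
Complete randomization is independent Bernoulli$(p)$ assignment conditioned on the modal treated count. That event has probability at least $1/(N+1)$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). Consider a sum of independent centered symmetric $N\times N$ matrices, each of norm at most $b$, whose total variance has norm at most $V$. Its norm exceeds $\vartheta$ with probability at most $2N\exp\{-\vartheta^2/(2V+2b\vartheta/3)\}$.

Let $P$ be a filter that is a projection. For the summands $\xi_iP_{\cdot i}P_{\cdot i}^{\mathsf T}$, both $b$ and $V$ are at most $C\operatorname{rank}P/N$. After conditioning, for $0<\vartheta\le1$,
$$
\Pr\{\|P\operatorname{diag}(\xi)P\|>\vartheta\}\le CN^2\exp(-c\vartheta^2N/\operatorname{rank}P). \tag{4}
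$$

**The Pinsker filter.** Suppose $v\asymp1$, or $v\asymp n^{-2\gamma}$ with $\gamma<\alpha$. Set $S(0)=0$ and $S(k)=(1-|k|^\alpha/\kappa^\alpha)_+$ for $k\ne0$, where $\kappa$ solves
$$
v\sum_{k\ne0}|k|^\alpha(\kappa^\alpha-|k|^\alpha)_+=NL^2 .
$$
The left side is continuous and increasing for $\kappa\ge1$. The equation is equivalent to
$$
NL^2\kappa^{-2\alpha}+v\operatorname{tr}S^2=v\operatorname{tr}S. \tag{5}
$$
Its root satisfies $\kappa^{2\alpha+d}\asymp N/v$. Therefore $J=\kappa^d$ lies between $N^c$ and $N^{1-c}$. Riemann sums give
$$
\operatorname{tr}S\sim\frac{\omega_d\alpha J}{d+\alpha},\qquad \operatorname{tr}S-\operatorname{tr}S^2\sim\frac{\omega_d\,d\alpha J}{(d+\alpha)(d+2\alpha)} .
$$
Solving (5) for $\kappa$ now yields $v\operatorname{tr}S\sim N\Pi_N(v)$.

**Lemma 1 (Randomization moments).** *Let $S,U,A$ be filters of bounded norm whose symbols vanish at $0$, with $\operatorname{tr}A=N$. Put $T=\operatorname{tr}S^2$, $h=S\xi$, $x=\xi h$ and $w=pq\,\xi Ax-h$. For $f,y\perp\mathbf 1$:*

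*(a) $pq\,\mathbb E\langle\xi,f\rangle\langle\xi,y\rangle=\frac N{N-1}\langle f,y\rangle$.*

*(b) $|\mathbb E\langle x,f\rangle\langle\xi,y\rangle|\le C(|\bar s|+N^{-1})\|f\|\|y\|$.*

*(c) $p^2q^2\,\mathbb E\langle x,f\rangle^2=\frac TN\|f\|^2+f^{\mathsf T}(S\circ S)f+O(\bar s^2+N^{-1})\|f\|^2$, which is at most $C(T+1)\|f\|^2/N$. Also $\mathbb E\langle x,\mathbf 1\rangle^2\le C\{(\operatorname{tr}S)^2+T\}$.*

*(d) For $j=2,3,4$, $\ pq\,\mathbb E\sum_i\xi_i^jh_i(U\xi)_i=\mathbb E(\xi_1^j)\operatorname{tr}SU+O(|\operatorname{tr}S\operatorname{tr}U|/N+1)$.*

*(e) For every $f\in\mathbb R^N$, $\ \mathbb E\langle w,f\rangle^2\le C\log^3N\,\{T\|f\|^2/N+\bar s^2\langle f,\mathbf 1\rangle^2\}$.*

*Proof.* Part (a) follows from $\mathbb E\xi_1\xi_2=-1/\{pq(N-1)\}$.

By exchangeability, $\mathbb E\xi_i\xi_j\xi_l$ is a combination, with bounded coefficients, of $1$, $1_{i=j}+1_{i=l}+1_{j=l}$ and $1_{i=j=l}$. Only the last term survives contraction with three vectors orthogonal to $\mathbf 1$. For such vectors, with a bounded $\mu$,
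$$
\mathbb E\langle\xi,f\rangle\langle\xi,f'\rangle\langle\xi,f''\rangle=\mu\sum_jf_jf'_jf''_j .
$$
Apply this after writing $\xi_i=\sum_j(1_{j=i}-1/N)\xi_j$. The expectation in (b) equals $\mu(\bar s\langle f,y\rangle-\langle f,Sy\rangle/N)$, which proves (b). Similarly,
$$
\mathbb E\sum_i\xi_ih_i(U\xi)_i=\mu(\operatorname{tr}S\operatorname{tr}U-\operatorname{tr}SU)/N .
$$
Since $\xi_i^j-\mathbb E\xi_1^j$ is a multiple of $\xi_i$, this and (a) prove (d).

For (c), equation (3) and $\sum_i\xi_i=0$ give
$$
\mathbb E\xi_1^2\xi_2^2=(pq)^{-2}+O(N^{-1}),\quad \mathbb E\xi_1^2\xi_2\xi_3=O(N^{-1}),\quad \mathbb E\xi_1\xi_2\xi_3\xi_4=O(N^{-2}).
$$
Let $Q$ be symmetric with zero diagonal. In $\mathbb E(\xi^{\mathsf T}Q\xi)^2$, these three moments have coefficients $2\|Q\|_F^2$, $\ 4(\|Q\mathbf 1\|^2-\|Q\|_F^2)$ and $(\mathbf 1^{\mathsf T}Q\mathbf 1)^2-4\|Q\mathbf 1\|^2+2\|Q\|_F^2$. Thus
$$
p^2q^2\,\mathbb E(\xi^{\mathsf T}Q\xi)^2=2\|Q\|_F^2+O(N^{-1})(\|Q\|_F^2+\|Q\mathbf 1\|^2). \tag{6}
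$$
Take $Q_{ij}=S_{ij}(f_i+f_j)/2$ for $i\ne j$. Then
$$
\langle x,f\rangle=\xi^{\mathsf T}Q\xi+\psi\bar s\langle\xi,f\rangle,\qquad Q\mathbf 1=\tfrac12Sf-\bar sf, \tag{7}
$$
and $2\|Q\|_F^2=(T/N-2\bar s^2)\|f\|^2+f^{\mathsf T}(S\circ S)f$. The expansion in (c) follows from (6), (a) and (b). The upper bound uses $\bar s^2\le T/N$ and $\|S\circ S\|\le T/N$. For the last claim of (c), write $\langle x,\mathbf 1\rangle=\operatorname{tr}S/(pq)+\xi^{\mathsf T}(S-\bar sI)\xi$ and apply (6).

For (e), the unit diagonal of $A$ gives
$$
\langle w,f\rangle=(q-p)\sum_{i,l}f_iS_{il}\xi_i\xi_l+pq\sum_{i\ne j}\sum_lf_iA_{ij}S_{jl}\xi_i\xi_j\xi_l .
$$
Remove squares by (3), and use $\sum_{j\ne i}A_{ij}=-1$. Up to bounded factors, the resulting multilinear polynomial has these coefficient arrays:

- the constant $\bar s\langle f,\mathbf 1\rangle$;
- for $\xi_j$, the terms $\bar sf_j$ and $\sum_{i\ne j}A_{ij}S_{ij}f_i$;
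- for $\xi_i\xi_j$, the terms $f_iS_{ij}$, $\ \bar sf_iA_{ij}$ and $f_iA_{ij}S_{ij}$;
- for $\xi_i\xi_j\xi_l$, the term $f_iA_{ij}S_{jl}$.

Rows of $A$ have bounded norm, and rows of $S$ have norm $\sqrt{T/N}$. So $A\circ S$ has absolute row sums at most $C\sqrt{T/N}$. Each nonconstant array therefore has sum of squares at most $CT\|f\|^2/N$. This proves (e), without the logarithm, under independent assignment.

A polynomial $F$ of degree at most three in independent Bernoulli$(p)$ variables satisfies $\|F\|_{L^{2\ell}}\le(C\ell)^{3/2}\|F\|_{L^2}$ for $\ell\ge1$ (O'Donnell, 2014, Theorem 10.21). By Hölder's inequality, its second moment under complete randomization is at most $(N+1)^{1/\ell}\|F\|_{L^{2\ell}}^2$. Take $\ell=\log N$. ∎

**Lemma 2 (Gaussian priors).** *Let $(g,t)$ be a mean-zero Gaussian pair with $g,t\perp\mathbf 1$ and $\mathbb E\|g\|^2\le CN$. Fix $\eta\in(0,1)$. Suppose $(1-\eta)(g,t)\in\mathcal W_\alpha(L)\times\mathcal W_\gamma(H)$ with probability $1-O(N^{-\infty})$. Then*
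$$
\mathcal R_N\ge(1-\eta)^2\inf_{\delta\ \mathrm{centered}}\mathbb ER(\delta;g,t)-O(N^{-\infty}).
$$

*Proof.* Use the prior $(1-\eta)(g,t)+(\theta_1\mathbf 1,\theta_2\mathbf 1)$, where the $\theta_j$ are independent $\mathcal N(0,K)$ variables. Given $Z$, the outcomes and $\tau$ are jointly Gaussian with mean zero. The posterior of $N\tau$ is therefore normal. Its variance $V_K(Z)$ is the minimum mean square of (1) over all $\delta\in\mathbb R^N$.

That mean square is a nonnegative quadratic in $\delta$ plus the penalty $K(\langle\delta,\mathbf 1\rangle^2+\langle\delta,\xi\rangle^2)$. As $K\to\infty$, its minimum increases to the minimum over centered $\delta$. Hence
$$
\lim_{K\to\infty}\mathbb EV_K\ge\frac{N\rho^2}{pq}+(1-\eta)^2\inf_\delta\mathbb ER(\delta;g,t).
$$
Taking $\delta=0$ also shows that $V_K\le CN^2$.

Let $\Omega$ be the event that the prior draw lies in the parameter space. Every normal variable $G$ satisfies $\mathbb EG^4\le3(\mathbb EG^2)^2$. Cauchy–Schwarz then gives $\mathbb EG^21_\Omega\ge\operatorname{Var}(G)\{1-\sqrt{3\Pr(\Omega^c)}\}$. Apply this conditionally on the data to $G=N(\hat\tau-\tau)$. For any estimator,
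$$
\sup N^2\operatorname{MSE}(\hat\tau)\ge\mathbb EG^21_\Omega\ge\mathbb EV_K-CN^2\sqrt{\Pr(\Omega^c)} .
$$
The event $\Omega$ does not depend on $K$. Let $K\to\infty$. ∎

We check the hypothesis of Lemma 2 with Lemma 1 of Laurent and Massart (2000). If $W$ is a sum of independent squared standard normals with weights in $[0,b]$, then
$$
\Pr\{W>\mathbb EW+2\sqrt{ub\,\mathbb EW}+2ub\}\le e^{-u}. \tag{8}
$$

The next lemma removes unwanted low-frequency terms $a$ and $b$ from an estimator's error at small cost.

**Lemma 3 (Correction of approximate weights).** *Let $r=O(n^{1-\eta})$ for some $\eta>0$. Let $\delta^0,a,b$ be functions of $Z$ with $a,b\in\operatorname{range}P_r$, $\ \delta^0-a\perp\mathbf 1$ and $\xi\delta^0-b\perp\mathbf 1$. Put*
$$
R^0=\sup_{g,t}\mathbb E\Big[\big(\langle\delta^0-a,t\rangle+\langle\xi+\xi\delta^0-b,g\rangle\big)^2+\rho^2\|\xi\delta^0\|^2\Big].
$$
*Then some centered $\delta$ satisfies*
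$$
\sup_{g,t}\sqrt{R(\delta;g,t)}\le\sqrt{R^0}+(\log N)^C(\rho+n^{-\min(\alpha,\gamma)})\sqrt{\mathbb E(\|a\|^2+\|b\|^2)}+O(N^{-\infty}).
$$

*Proof.* The risk averaged over a prior on mean-zero pairs $(g,t)$ is convex in the rule $\delta(\cdot)$. It is affine in the prior's second-moment matrix, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), it suffices to find a suitable $\delta$ for each prior, with uniform constants.

The optimal average risk is concave in the prior and unchanged by translations of the grid. We may thus assume that the prior is translation invariant. Then $\Sigma=\mathbb Egg^{\mathsf T}$ and $\Gamma=\mathbb Ett^{\mathsf T}$ are filters, with $\sum_{k\neq0}|k|^{2\alpha}\Sigma(k)\le NL^2$ and $\sum_{k\neq0}|k|^{2\gamma}\Gamma(k)\le NH^2$.

Let $m=\lceil N/\log^3N\rceil$. Any $m$ nonzero frequencies satisfy $\sum|k|^{2s}\ge cm^{1+2s/d}$. So fewer than $2m$ frequencies violate either of the bounds
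$$
\Sigma(k)\le(\log N)^Cn^{-2\alpha},\qquad\Gamma(k)\le(\log N)^Cn^{-2\gamma}. \tag{9}
$$
Let $P$ project onto these exceptional frequencies together with all $|k|\le r$. It is a filter of rank $O(m)$. By (4), the event $\Omega=\{\|P\operatorname{diag}(\xi)P\|\le1/2\}$ has probability $1-O(N^{-\infty})$.

On $\Omega$, we have $P\operatorname{diag}(Z)P\succeq pP/2$ and $P\operatorname{diag}(\mathbf 1-Z)P\succeq qP/2$. Solve for $f_1,f_0\in\operatorname{range}P$ in
$$
P(Zf_1)=pa+pqb,\qquad P\{(\mathbf 1-Z)f_0\}=qa-pqb .
$$
The vector $u=Zf_1+(\mathbf 1-Z)f_0$ satisfies $Pu=a$, $\ P(\xi u)=b$ and $\|u\|\le C(\|a\|+\|b\|)$.

Set $\delta=\delta^0-u$ on $\Omega$ and $\delta=0$ otherwise. This rule is centered because $P\mathbf 1=\mathbf 1$. On $\Omega$, the linear error in (2) differs from the one in $R^0$ by
$$
\langle(I-P)u,t\rangle+\langle(I-P)(\xi u),g\rangle .
$$
By (9), this difference has prior mean square at most $(\log N)^Cn^{-2\min(\alpha,\gamma)}\|u\|^2$. The noise coefficients differ by $\rho\xi u$. The complement of $\Omega$ contributes at most $CN^2\Pr(\Omega^c)$ to the risk. Minkowski's inequality completes the proof. ∎

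## B. Proofs

### B.1 Proof of Theorem 1

Put $\sigma=\sigma_\gamma(H)$ and $v=\chi\rho^2+pq\sigma^2$. Let $S$ be the Pinsker filter for $v$, with $T,h,x$ as in Lemma 1. We must show that $pq\,\mathcal R_N\sim v\operatorname{tr}S$, a quantity of order $vJ$. Since $\mathbb E\xi_1^4=\chi/(pq)^2$, Lemma 1(d) gives
$$
p^2q^2\,\mathbb E\|\xi x\|^2=\chi T/(pq)+o(J). \tag{10}
$$

*Lower bound.* Define three filters that vanish at $k=0$ and otherwise have symbols
$$
A(k)=\frac{|k|^\gamma}{m_\gamma},\qquad\Sigma(k)=\frac{vS(k)}{1-S(k)},\qquad\Gamma(k)=\frac{\sigma^2}{A(k)} .
$$
The choice of $\Gamma$ is suggested by the harmonic-mean formula for interpolation error (Kolmogorov, 1941). Draw $g\sim\mathcal N(0,\Sigma)$ and $\zeta\sim\mathcal N(0,\Gamma)$ independently, and set
$$
t=\zeta+\lambda g,\qquad\lambda=\psi\rho^2/v=O(1).
$$

The variable $\|g\|_\alpha^2$ has mean $NL^2$ and weights at most $v\kappa^{2\alpha}\le CN/J$. The variable $\|\zeta\|_\gamma^2$ has mean $NH^2$ and bounded weights. Since $\Sigma(k)\le v(\kappa/|k|)^\alpha1\{|k|<\kappa\}$ and $\gamma<\alpha$,
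$$
\mathbb E\|g\|_\gamma^2\le Cv\kappa^{d+\max(\alpha,2\gamma)}=O(N^{1-c}).
$$
Apply (8) to these three variables, with $u$ a small power of $N$. The hypothesis of Lemma 2 follows for every $\eta$.

Fix $Z$ and a centered $\delta$, and let $y=\xi+(\xi+\lambda)\delta$. The prior mean of the integrand in (2) is
$$
y^{\mathsf T}\Sigma y+\delta^{\mathsf T}\Gamma\delta+\rho^2\|\xi\delta\|^2 .
$$
Bound each convex quadratic below by its tangent, at $y=(I-S)\xi$, $\ \delta=-pqAx$ and $\delta=-pqx$, respectively. Since $\Sigma(I-S)=vS$ and $\Gamma A=\sigma^2(I-P_0)$, we obtain
$$
\begin{aligned}
y^{\mathsf T}\Sigma y&\ge2v\langle y,h\rangle-v\,\xi^{\mathsf T}S(I-S)\xi,\\
\delta^{\mathsf T}\Gamma\delta&\ge-2pq\sigma^2\langle\delta,x\rangle-p^2q^2\sigma^2x^{\mathsf T}Ax,\\
\rho^2\|\xi\delta\|^2&\ge-2pq\rho^2\langle\delta,\xi^2x\rangle-p^2q^2\rho^2\|\xi x\|^2 .
\end{aligned}
$$
The terms involving $\delta$ sum to
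$$
2\big\langle\delta,\ \{v(\xi+\lambda)-pq\sigma^2\xi-pq\rho^2\xi^3\}h\big\rangle,
$$
which is zero by (3) and the definitions of $v$ and $\lambda$. Therefore
$$
\mathbb ER(\delta;g,t)\ge v\,\mathbb E\xi^{\mathsf T}(S+S^2)\xi-p^2q^2\sigma^2\,\mathbb Ex^{\mathsf T}Ax-p^2q^2\rho^2\,\mathbb E\|\xi x\|^2 .
$$
Apply Lemma 1(c) in a real eigenbasis of $A$:
$$
p^2q^2\,\mathbb Ex^{\mathsf T}Ax=T+\operatorname{tr}\{A(S\circ S)\}+O(J^2/N+1)=T+o(J).
$$
The last step holds because $S\circ S\succeq0$ has trace $N\bar s^2=O(J^2/N)$. Combining this with Lemma 1(a) and (10),
$$
pq\,\mathbb ER(\delta;g,t)\ge v(\operatorname{tr}S+T)-(pq\sigma^2+\chi\rho^2)T-o(vJ)=v\operatorname{tr}S-o(vJ).
$$
Apply Lemma 2 and let $\eta\downarrow0$.

*Upper bound.* Choose $r=n^{1-\eta}$ with $\eta>0$ so small that $2\kappa<r$ and $r^{-2\alpha}\log^3N=o(v)$. This is possible because $\gamma<\alpha$.

Redefine $A$ to vanish for $|k|\le r$. For $|k|>r$, take $A(k)$ proportional to $|k|^\gamma$ if $\rho=0$ and constant if $\rho>0$. Normalize it so that $\operatorname{tr}A=N$. Then $\|A\|\le C$ and, uniformly over $t\in\mathcal W_\gamma(H)$,
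$$
\|At\|^2\le N\{\sigma^2+o(v)\}. \tag{11}
$$
Indeed, if $\rho=0$ or $\gamma=0$, then $A(k)\le\{1+o(1)\}|k|^\gamma/m_\gamma$. Otherwise $\|At\|^2\le CNr^{-2\gamma}=o(Nv)$.

With $w$ as in Lemma 1, apply Lemma 3 to
$$
\delta^0=-pqAx,\qquad a=0,\qquad b=-P_rw .
$$
Here $\xi\delta^0-b=-h-(I-P_r)w$, so both orthogonality conditions hold. Lemma 1(e) gives
$$
\mathbb E\|b\|^2\le C\log^3N\,(r^dJ+J^2)/N=O(JN^{-c}).
$$
Since $(\rho+n^{-\gamma})^2\le Cv$, the correction in Lemma 3 costs $o(\sqrt{vJ})$.

The linear error in $R^0$ is
$$
\langle\xi,(I-S)g\rangle-pq\langle x,At\rangle-\langle w,(I-P_r)g\rangle .
$$
The following bounds are uniform in $g$ and $t$.

- Since $0\le1-S(k)\le(|k|/\kappa)^\alpha$ for $k\neq0$, the first term has second moment at most $\{1+o(1)\}NL^2\kappa^{-2\alpha}/(pq)$.
- The symbol of $S\circ S$ vanishes for $|k|>2\kappa$, so $(S\circ S)At=0$. By Lemma 1(c) and (11), the second term has second moment at most $\sigma^2T+o(vJ)$.
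- By Lemma 1(b), the cross moment of these two terms is $O\{(J/N)\sqrt{Nv}\sqrt{vJ}\}=o(vJ)$.
- By Lemma 1(e), the third term has second moment at most $CJr^{-2\alpha}\log^3N=o(vJ)$.

If $\rho>0$, then $A$ is $I-P_r$ times a scalar tending to one, and Lemma 1(c) gives $\mathbb E\|P_rx\|^2=o(J)$. Thus $\mathbb E\|\delta^0+pqx\|^2=o(J)$. By (10), $\mathbb E\|\xi\delta^0\|^2=\chi T/(pq)+o(J)$.

Adding these contributions and using (5),
$$
pq\,R^0\le NL^2\kappa^{-2\alpha}+(pq\sigma^2+\chi\rho^2)T+o(vJ)=v\operatorname{tr}S+o(vJ).\qquad∎
$$

### B.2 Proof of Theorem 2

If $\rho>0$, let $S$ be the Pinsker filter for $v=\rho^2$. If $\rho=0$, put $\kappa=m_\alpha^{1/\alpha}\asymp n$, $\ J=\kappa^d$, $\ S(0)=0$ and $S(k)=1-(|k|/\kappa)^\alpha$ for $k\ne0$. In the second case $S$ has bounded norm and $\operatorname{tr}S=-1$. In both cases we must show that
$$
pq\,\mathcal R_N\sim NL^2\kappa^{-2\alpha}+\rho^2T .
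$$
The right side has order $N\kappa^{-2\alpha}\asymp(\rho+n^{-\alpha})^2J$.

*Lower bound.* Take $t=0$ and $g\sim\mathcal N(0,\Sigma)$ with $\Sigma(0)=0$. For $k\neq0$, let $\Sigma(k)=\rho^2S(k)/\{1-S(k)\}$ if $\rho>0$, and $\Sigma(k)=\sigma_\alpha^2(L)m_\alpha/|k|^\alpha$ if $\rho=0$. As in Section B.1, inequality (8) shows that Lemma 2 applies.

For centered $\delta$, the vector $y=\xi+\xi\delta$ satisfies $y\perp\mathbf 1$ and $\langle y,\xi\rangle=N/(pq)$. Cauchy–Schwarz on $\mathbf 1^\perp$, Jensen's inequality and Lemma 1(a) give
$$
\mathbb ER(\delta;g,0)+\frac{N\rho^2}{pq}=\mathbb Ey^{\mathsf T}(\Sigma+\rho^2I)y\ge\frac{N(N-1)}{pq\sum_{k\ne0}\{\Sigma(k)+\rho^2\}^{-1}} .
$$
If $\rho>0$, the sum equals $(N-1-\operatorname{tr}S)/\rho^2$, so $pq\,\mathbb ER\ge\rho^2\operatorname{tr}S$. If $\rho=0$, it equals $N/\sigma_\alpha^2(L)$, so $pq\,\mathbb ER\ge(N-1)\sigma_\alpha^2(L)$. These are the required bounds.

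*Upper bound.* Let $r=\kappa^{1-\eta}$, where $\eta>0$ and $(1-\eta)\gamma>\alpha$. Apply Lemma 3 to
$$
\delta^0=-h/\xi=(q-p)h-pqx,\qquad a=P_r\delta^0,\qquad b=0 .
$$
Lemma 1(a,c) gives $\mathbb E\langle\delta^0,f\rangle^2\le C\|f\|^2$ for $f\perp\mathbf 1$. It also gives
$$
\mathbb E\|a\|^2\le C\big[r^d+\{(\operatorname{tr}S)^2+T\}/N\big]=O(JN^{-c}),
$$
so the correction is negligible.

The linear error in $R^0$ is $\langle\xi,(I-S)g\rangle+\langle\delta^0,(I-P_r)t\rangle$. The second term has second moment at most $CNr^{-2\gamma}=o(N\kappa^{-2\alpha})$. The noise term is $\rho^2\mathbb E\|h\|^2$. Lemma 1(a) now gives $pq\,R^0\le\{1+o(1)\}(NL^2\kappa^{-2\alpha}+\rho^2T)$. ∎

### B.3 Proof of Theorem 3

Use the notation of Section B.1 with $\sigma$ replaced by $0$. Then $v=\chi\rho^2$ and $\lambda=(q-p)/(p^3+q^3)$. Because $v\asymp1$ and $\gamma>0$, the choice of $r$, the bound (11) and the rest of the upper-bound proof remain valid.

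Suppose $H\ge|\lambda|L$. In the lower-bound proof take $\zeta=0$. Then $(1-\eta)t=(1-\eta)\lambda g$ belongs to $\mathcal W_\alpha(H)$ whenever $(1-\eta)g\in\mathcal W_\alpha(L)$. The remainder of that proof is unchanged, which gives the first claim.

Now suppose $H<|\lambda|L$. Let $\beta$ have the sign of $\lambda$. Define $U(k)=\beta\{1-S(k)\}$ for $0<|k|<\kappa$ and $U(k)=0$ otherwise. In the upper-bound proof, use
$$
\delta^0=-pqAx+U\xi,\qquad w'=w-\xi\,U\xi,\qquad b=-P_rw' .
$$
By Lemma 1(c) applied to $U$, the bounds used for $w$ also hold for $w'$. The only nonnegligible linear error is $\langle\xi,(I-S)g+Ut\rangle$, and
$$
\|(I-S)g+Ut\|^2\le N\kappa^{-2\alpha}(L+|\beta|H)^2 .
$$
Since $\mathbb E\xi_1^3=\psi/(pq)$, Lemma 1(d) gives
$$
pq\,\mathbb E\|\xi\delta^0\|^2=\chi T-2\psi\operatorname{tr}SU+\operatorname{tr}U^2/(pq)+o(J).
$$
By (5), $\operatorname{tr}SU=\beta NL^2\kappa^{-2\alpha}/v$. Hence, with $C$ independent of $\beta$,
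$$
pq\,R^0\le v\operatorname{tr}S-2|\beta|\,(|\lambda|-H/L)\,NL^2\kappa^{-2\alpha}+C\beta^2J+o(J).
$$
Since $N\kappa^{-2\alpha}\asymp J\asymp\operatorname{tr}S$, a small fixed $\beta\ne0$ gives a strict proportional improvement. ∎

### B.4 Proof of Proposition 1

*Part (a).* The worst-case MSE is convex in $B$. It is unchanged when $B$ is conjugated by a translation of the grid or by $X\mapsto-X$. Averaging over these maps, we may assume that $B$ is a filter. Replace it by $S=B-P_0$, which leaves the estimator unchanged. Then $S(0)=0$, $\ \bar s\le1/4$ and
$$
N(\hat\tau-\tau)=\langle\xi,(I-S)g\rangle-\tfrac14\langle x,t\rangle .
$$

Put $\kappa=N^{1/(2\alpha+d)}$. Suppose $|1-S(k)|>1/2$ for some $0<|k|\le\kappa$. Take $t=0$, and let $g$ be a real sinusoid of frequency $k$ with $\|g\|_\alpha^2=NL^2$. Lemma 1(a) gives $N^2\operatorname{MSE}\ge cN\kappa^{-2\alpha}=c\kappa^d$.

Otherwise take $g=0$ and $t=Hf$ or $t=Hf'$, where $f_i=\cos2\pi X_{i1}$ and $f'_i=\sin2\pi X_{i1}$. Let $Q,Q'$ be the corresponding matrices in (7), and note that $\psi=0$. For $i\ne j$,
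$$
Q_{ij}^2+Q_{ij}'^2=\big|S_{ij}\{1+e^{2\pi\mathrm i(X_{i1}-X_{j1})}\}/2\big|^2 .
$$
With $k_1=(1,0,\dots,0)$, Parseval's identity gives
$$
\|Q\|_F^2+\|Q'\|_F^2=\sum_k\Big\{\frac{S(k)+S(k-k_1)}2-\bar s\Big\}^2\ge c\kappa^d(1/2-\bar s)^2 .
$$
By (7), $\|Q\mathbf 1\|^2+\|Q'\mathbf 1\|^2=N\{S(k_1)/2-\bar s\}^2\le CN(1/2-\bar s)^2$. Neither (6) nor (7) requires a bound on $\|S\|$. By (6), one of the two choices of $t$ has $N^2\operatorname{MSE}\ge c\kappa^d$. Since $\kappa^d=N^{1-\nu_{\rm joint}}$, this proves (a).

*Part (b).* Put $P=P_\kappa$, $\ J=\kappa^d$ and $\vartheta^2=CJ\log N/N=o(1)$. For a large enough $C$, inequality (4) shows that
$$
\Omega=\{\|P_{4\kappa}\operatorname{diag}(\xi)P_{4\kappa}\|\le\vartheta\}
$$
has probability at least $1-N^{-10}$.

On $\Omega$ both regressions have full rank. The estimator equals $\hat\tau_\delta$, where within each arm $\delta$ agrees with an element of $\operatorname{range}P$. Thus $\delta=f+\xi f'$ with $f,f'\in\operatorname{range}P$. The estimator is exact when $g,t\in\operatorname{range}P$, so (1) gives $P\delta=0$ and $P(\xi+\xi\delta)=0$. By (3),
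$$
f=-P(\xi f'),\qquad P\xi+f'/(pq)+P(\xi f)+\psi P(\xi f')=0 .
$$
It follows that $\|f\|+\|f'+pqP\xi\|\le C\vartheta\|P\xi\|$.

Let $P'=P_{4\kappa}-P_{2\kappa}$, whose rank has order $J$. On $\Omega$,
$$
\|P'(\xi+\xi\delta)-P'\xi\|\le C\vartheta\|P\xi\|,\qquad\|P'\delta+pqP'(\xi\,P\xi)\|\le C\vartheta^2\|P\xi\| .
$$
Apply Lemma 1(a,c) with $S=P-P_0$, and use $\vartheta^4J=o(J^2/N)$. We obtain
$$
\mathbb E1_\Omega\|P'(\xi+\xi\delta)\|^2\ge cJ,\qquad\mathbb E1_\Omega\|P'\delta\|^2\ge cJ^2/N,
$$
where the second bound requires $J$ to exceed a fixed constant.

Average over a real orthonormal basis of $\operatorname{range}P'$. Use each basis vector either as $g$, scaled by $\sqrt NL(4\kappa)^{-\alpha}$ with $t=0$, or as $t$, scaled by $\sqrt NH(4\kappa)^{-\gamma}$ with $g=0$. This gives
$$
\sup N^2\operatorname{MSE}\ge c\max\{N\kappa^{-2\alpha},\ \kappa^{d-2\gamma}\}.
$$
For bounded $J$ the first term dominates, so the bound holds throughout the stated range. If $2\gamma<d$, the maximum is smallest at $\kappa=N^{1/(d+2\alpha-2\gamma)}$. If $2\gamma\ge d$, it is at least $n^{d-2\gamma}$. These two cases give $\nu_{\rm arm}$.

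Finally, $\nu^*>\nu_{\rm joint}$ because $\gamma>0$, and $\nu^*>2\gamma/d$ because $\alpha>\gamma$. The remaining comparison follows from
$$
(d+2\gamma)(d+2\alpha-2\gamma)-d(d+2\alpha)=4\gamma(\alpha-\gamma)>0.\qquad∎
$$
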